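# Sharp Limits of Query Enhancement in Computerized Adaptive Testing under Unknown Guessing and Slipping

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust Adaptive Testing (RAT) fuses several proficiency estimates and uses the result both as the student's score and as the query for the next question. We determine how accurate any such running estimate can be when the student's guess and slip rates are unknown and bounded away from zero. We assume logistic responses and an unlimited bank containing every difficulty. If the next difficulty equals the current estimate, the best mean squared error sustainable at all large steps $t$ has order $t^{-1/2}$, rather than the Cramér–Rao order $t^{-1}$. More generally, for a student with $k$ separated facets and a test that retrieves at $m$ fixed offsets from its estimate, the optimal $L^p$ error has order $t^{-1/(2+\min\{p,2r\})}$, where $r=\lfloor 2k/m\rfloor$. Our main result is the exact local minimax constant for every $p<2r$ that is not an even integer, with two-sided bounds at the even integers. For one facet, matched difficulties, and equal guess and slip rates, the bounds also coincide for the mean squared error.

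**CCS CONCEPTS:** Applied computing → E-learning.

**KEYWORDS:** computerized adaptive testing, guessing and slipping, minimax lower bound, sequential design

## 1 INTRODUCTION

Computerized Adaptive Testing (CAT) alternates between estimating a student's proficiency and retrieving a question that suits the estimate. Zhuang et al. [1] observe that guesses and slips disturb this loop, and they propose to improve the query while leaving retrieval unchanged. Their method, RAT, averages several diverse estimates. They argue that the average attains the Cramér–Rao bound when the fitted model is correct, and they test its robustness by randomly flipping responses.

This paper asks how far query enhancement can go under those flips. Two examples show the difficulty.

- **Example 1.** One student has proficiency $0$, guess rate $0.25$ and slip rate $0.05$. Another has proficiency $8/7$, guess rate $0.05$ and slip rate $0.25$. On every question whose difficulty lies between the two proficiencies, their success probabilities differ by less than $0.022$ (Section 6).
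- **Example 2.** A very hard question separates these students easily, since they succeed with probabilities near $0.25$ and $0.05$. However, a test that matches difficulty to its estimate asks such a question only when the estimate is badly wrong.

An estimate that serves as its own query must therefore pay for information with error. We compute this price for logistic students with $k$ separated facets and tests with $m$ fixed retrieval offsets, which we call *heads*. Put $r=\lfloor 2k/m\rfloor$.

**(1) Exact constant.** For $0<p<2r$ not an even integer, we find the local minimax constant of the $p$-th moment of the error (Theorem 1). It is given by a weighted uniform approximation problem. It is approached by an estimator that makes rare, deliberate errors of constant size.

**(2) Optimal rate.** For every $p>0$ we find the optimal rate (Theorem 2). The parametric rate is attainable exactly when $m\ge 2k+1$. Estimates averaged before retrieval count as one head, however many there are.

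**(3) Mean squared error.** For $k=m=1$, near a student whose guess and slip rates are both $0.1$, the optimal mean squared error is about $8.9/\sqrt t$. With known rates, the Cramér–Rao benchmark is $6.25/t$.

These results do not contradict the theorem of [1], which concerns a correctly specified model. They show that no change of estimator extends it to unknown guessing and slipping.

## 2 BACKGROUND AND RELATED WORKS

### 2.1 Cognitive Diagnosis Model

In the one-parameter logistic (1PL) model, a student with proficiency $\theta$ solves a question of difficulty $b$ with probability $\sigma(\theta-b)$, where $\sigma$ is the logistic function. The perturbation in [1, §6.3.1] turns a wrong answer into a correct one with probability $g$, and does the reverse with probability $s$. The success probability becomes
$$g+(1-g-s)\,\sigma(\theta-b). \tag{1}$$
Student-specific parameters of this kind have a long history [4]. In psychophysics, simulations show that lapse rates can bias threshold estimates in ways that depend on stimulus placement [5].

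### 2.2 Selection Algorithms

Under the 1PL model, Fisher information selection sets the next difficulty equal to the query. Chang and Ying [2] prove that this rule is asymptotically efficient, and they also treat known guessing parameters. Kim, Ahn and Min [3] prove optimality results for general known response functions.

The conflict between acting on an estimate and learning is well known in control [6] and dose finding [12]. Regret lower bounds of order $\sqrt T$ hold when the optimal action is uninformative [7, 8, 9]. Our exponent at $p=2$ is an instance of that mechanism, and the idea of bounding information by accumulated loss comes from this literature. Sharp constants have recently been obtained in control problems with quadratic probing or action costs [10, 11].

In our problem the informative questions can lie far from the target, so their value depends on the whole response curve. To our knowledge, the constants in Theorem 1 and the dependence of the rate on $(p,k,m)$ are new.

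## 3 PRELIMINARIES

### 3.1 Task Formalization

**Student.** To include the multi-facet students that motivate [1], let $d=2k+1$ and
$$P_\omega(b)=g+\sum_{j=1}^k w_j\,\sigma(\theta_j-b),\qquad \omega=(g,w_1,\dots,w_k,\theta_1,\dots,\theta_k)\in\mathbb R^d .$$
The slip rate is $s=1-g-\sum_jw_j$, and $k=1$ gives (1). The proficiency is the linear functional $\theta(\omega)=\frac1k\sum_j\theta_j$. Fix $\gamma,B>0$ such that the compact convex set
$$\Omega=\{\omega:\ g,s,w_j\ge\gamma,\quad \theta_{j+1}-\theta_j\ge\gamma,\quad |\theta_j|\le B\}$$
has nonempty interior. On $\Omega$ we have $\gamma\le P_\omega\le1-\gamma$.

**Test.** Fix distinct offsets $\delta_1,\dots,\delta_m$. After $t$ responses, a test outputs an estimate $\hat\theta_t\in\mathbb R$ and a head $i_t$. Both are arbitrary measurable functions of the responses and an independent random seed. The next difficulty is
$$b_{t+1}=\hat\theta_t+\delta_{i_t}.$$
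Given the past, the response $y_{t+1}$ is Bernoulli with mean $P_\omega(b_{t+1})$.

RAT with 1PL Fisher information selection has $m=1$ and $\delta_1=0$. Lower bounds for this case also apply to the targeting error $b_{t+1}-\theta$ of *any* selection algorithm, since one may define $\hat\theta_t=b_{t+1}$.

**Risk.** For $p>0$, put
$$e_t=|\hat\theta_t-\theta(\omega)|,\qquad r=\lfloor 2k/m\rfloor,\qquad \alpha=\frac1{2+\min\{p,2r\}} .$$
The local minimax constant at an interior point $\omega_0$ of $\Omega$ is
$$\mathcal R_p(\omega_0)=\inf_{\text{tests}}\ \lim_{\epsilon\downarrow0}\ \limsup_{t\to\infty}\ \sup_{|\omega-\omega_0|\le\epsilon}t^{p\alpha}\,\mathbb E_\omega e_t^p .$$
The upper limit requires accuracy at all large steps, as a query should have. It is not a criterion for one preannounced final step.

We write $\theta_0=\theta(\omega_0)$ and $\Delta(x)=\min_i|x-\delta_i|$. Every test satisfies
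$$\Delta\big(b_{t+1}-\theta(\omega)\big)\le e_t. \tag{2}$$
Constants $C$ may change from line to line and never depend on the step or block number.

### 3.2 Analysis of the problem

Let $\partial_vP_\omega(b)$ denote the derivative in direction $v\in\mathbb R^d$, with $b$ fixed. Call $v$ **$\nu$-flat at $\omega$** if $b\mapsto\partial_vP_\omega(b)$ vanishes to order at least $\nu$ at each point $\theta(\omega)+\delta_i$. Well-targeted questions barely detect such a direction.

Put $z=e^b$, $z_j=e^{\theta_j}$ and $D_\omega(z)=\prod_j(z+z_j)$. Since $\sigma(\theta_j-b)=z_j/(z+z_j)$, the expression
$$\Lambda_\omega v=D_\omega^2\,\partial_vP_\omega$$
is a polynomial in $z$ of degree at most $2k$.

**Lemma 1.** *Let $\omega,\omega'\in\Omega$.*

*(a) $\Lambda_\omega$ is a linear bijection from $\mathbb R^d$ onto the polynomials of degree at most $2k$. In particular, $\partial_vP_\omega$ has fewer than $d$ zeros when $v\ne0$.*

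*(b) There is an $r$-flat direction $v$ at $\omega$ with $\theta(v)=1$.*

*(c) If $\mathcal X\subset\mathbb R$ is finite, $|\mathcal X|\ge d$ and $|c|\le B$, then*
$$|\omega-\omega'|\le C\,\frac{\max_{x\in\mathcal X}|P_\omega(c+x)-P_{\omega'}(c+x)|}{\min_{x\in\mathcal X}\prod_{x'\in\mathcal X\setminus\{x\}}|x-x'|},$$
*where $C$ depends only on $\Omega$, $|\mathcal X|$ and a bound on the points of $\mathcal X$.*

*Proof.* (a) If $v_j$ is the $\theta_j$-component of $v$, then
$$(\Lambda_\omega v)(-z_j)=-v_j\,w_j\,z_j^2\prod_{l\ne j}(z_l-z_j)^2. \tag{3}$$
Thus $\Lambda_\omega v=0$ forces every $v_j=0$. The other components vanish because the functions $1$ and $z_j/(z+z_j)$ are linearly independent. Both spaces have dimension $d$.

(b) The polynomial $\prod_i(e^{\theta(\omega)+\delta_i}-z)^r$ has degree $mr\le2k$ and is positive for $z<0$. By (3), its preimage has all $v_j<0$. Rescale this preimage.

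(c) The polynomial $Q=D_\omega D_{\omega'}(P_\omega-P_{\omega'})$ has degree at most $2k$. By uniqueness of partial fractions, it is zero only if $\omega=\omega'$. Also $Q=\Lambda_{\omega'}(\omega-\omega')+O(|\omega-\omega'|^2)$. Part (a) and compactness therefore give $|\omega-\omega'|\le C\|Q\|$ for the coefficient norm. Now bound $\|Q\|$ by Lagrange interpolation at the nodes $e^{c+x}$. □

A flat direction extends to a path that stays flat as the proficiency moves.

**Lemma 2.** *Let $v_0$ be $\nu$-flat at an interior point $\omega_0$, with $\theta(v_0)=1$. For small $|h|$ there is a smooth path $\omega(h)$ with $\omega(0)=\omega_0$, $\omega'(0)=v_0$ and $\theta(\omega(h))=\theta_0+h$, having the following property. Write $P_h=P_{\omega(h)}$, use dots for derivatives in $h$, and put $\bar\Delta=\min\{1,\Delta(b-\theta_0-h)\}$. Then, for all $b$,*
$$|\dot P_h(b)|\le C\bar\Delta^{\nu},\qquad\text{and, if }\nu\ge1,\qquad|\ddot P_h(b)|\le C\bar\Delta^{\nu-1}. \tag{4}$$

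*Proof.* Let $Q_\omega(z)=\prod_i(e^{\theta(\omega)+\delta_i}-z)^\nu$. Flatness means that $\Lambda_{\omega_0}v_0=Q_{\omega_0}G$ for a polynomial $G$. The field $v(\omega)=\Lambda_\omega^{-1}(Q_\omega G)$ is smooth, and $\theta(v(\omega_0))=1$. Let $\omega(h)$ be the integral curve of $v/\theta(v)$ through $\omega_0$. Then
$$\dot P_h=\frac{Q_{\omega(h)}\,G}{\theta(v(\omega(h)))\,D_{\omega(h)}^2}.$$
This function and its $h$-derivative are uniformly bounded on $z>0$. They contain the factors $e^{\theta_0+h+\delta_i}-z$ to powers at least $\nu$ and $\nu-1$ respectively, which gives (4). □

## 4 PROPOSED APPROACH

Throughout this section $0<p<2r$, so $\alpha=1/(p+2)$.

### 4.1 Motivation: Information per Unit of Error

A question of difficulty $b=\theta(\omega)+x$ carries Fisher information
$$I_\omega(v,x)=\frac{(\partial_vP_\omega(b))^2}{P_\omega(b)(1-P_\omega(b))}$$
in direction $v$. By (2), it costs at least $\Delta(x)^p$ in loss. The best ratio in the least favorable direction is
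$$\kappa_p(\omega)=\inf_{v:\ \theta(v)=1}\ \sup_{x:\ \Delta(x)>0}\frac{I_\omega(v,x)}{\Delta(x)^p}. \tag{5}$$
Let $\kappa_p^+(\omega)$ be the same infimum restricted to $(\lfloor p/2\rfloor+1)$-flat directions. Lemma 1(a,b) gives
$$0<\kappa_p\le\kappa_p^+<\infty .$$
A finite supremum in (5) forces zeros of order at least $p/2$, and these orders are integers. Hence $\kappa_p=\kappa_p^+$ **whenever $p$ is not an even integer**.

The next lemma is a duality statement in the tradition of Elfving [13].

**Lemma 3.** *If $0<\kappa<\kappa_p(\omega_0)$, there are a finite set $\mathcal X$ with $|\mathcal X|\ge d$ and weights $\xi_x>0$ such that*
$$\sum_{x\in\mathcal X}\xi_x\Delta(x)^p=1,\qquad\sum_{x\in\mathcal X}\xi_xI_{\omega_0}(v,x)\ge\kappa\quad\text{whenever }\theta(v)=1 .$$

*Proof.* Put $f(v,x)=I_{\omega_0}(v,x)/\Delta(x)^p$ and choose $\kappa<\kappa_1<\kappa_p$. Fix $d$ points with $\Delta>0$. By Lemma 1(a), the directions with $\theta(v)=1$ and $f(v,x)\le\kappa_1$ at these points form a compact set. Each such direction has $f(v,x)>\kappa_1$ at some other point. A finite subcover therefore extends the $d$ points to a finite set $\mathcal X$ with $\max_{x\in\mathcal X}f(v,x)>\kappa_1$ whenever $\theta(v)=1$.

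Consider the vectors in $\mathbb R^{\mathcal X}$ that dominate $(f(v,x))_x$ for some such $v$. They form a convex set, because $f$ is convex in $v$. This set misses the orthant $(-\infty,\kappa_1)^{\mathcal X}$. Separation gives a probability vector $\lambda$ with $\sum_x\lambda_xf(v,x)\ge\kappa_1$ for all these $v$. Mix $\lambda$ with the uniform distribution, giving the latter weight $1-\kappa/\kappa_1$, and divide the entry at $x$ by $\Delta(x)^p$. □

### 4.2 Proficiency Estimation with Rare Probes

Fix a design $(\mathcal X,\xi)$ from Lemma 3. For a center $c$, abbreviate $P_x=P_\omega(c+x)$ and define
$$\mathcal J(c,\omega)=\sum_x\frac{\xi_x\nabla P_x\nabla P_x^\top}{P_x(1-P_x)},\qquad
\beta_x(c,\omega)=\frac{\xi_x\,\nabla\theta^\top\mathcal J^{-1}\nabla P_x}{P_x(1-P_x)},\qquad
\varsigma^2(c,\omega)=\nabla\theta^\top\mathcal J^{-1}\nabla\theta .$$
Gradients are taken in $\omega$. By Lemma 1(a), $\mathcal J$ is invertible, so these functions are smooth on $[-B,B]\times\Omega$. They satisfy
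$$\sum_x\beta_x\nabla P_x=\nabla\theta,\qquad
\sum_x\frac{\beta_x^2P_x(1-P_x)}{\xi_x}=\varsigma^2,\qquad
\varsigma^{-2}=\min_{\theta(v)=1}v^\top\mathcal Jv. \tag{6}$$
In particular, $\varsigma^2(\theta_0,\omega_0)\le1/\kappa$.

**Algorithm 1: Rare Probing**

*Input:* the design $(\mathcal X,\xi)$ and an intensity $\eta>0$.

*Initialize:* $c_1=0$, $\phi=3(p+2)/2$ and $M_n=\sum_{j\le n}j^2$.

For blocks $n=1,2,\dots$:

1. List $N_{n,x}=\lceil\xi_xn^2\rceil$ probes for each $x\in\mathcal X$, together with $\lceil\phi(3\eta)^{-\phi/3}n^{\phi-1}\rceil$ ordinary steps. Run the list in uniformly random order.
2. At an ordinary step, output $c_n$ and use any head.
3. At a probe $x$, use the head $i$ whose offset is nearest to $x$, and output $c_n+x-\delta_i$. The question then has difficulty $c_n+x$.
4. Let $\bar y_x$ be the mean response to the probes at $x$ in this block. Compute, breaking ties lexicographically,
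$$\hat\omega_n\in\arg\min_{\omega\in\Omega}\max_x|\bar y_x-P_\omega(c_n+x)|. \tag{7}$$
5. Form the one-step estimate
$$Z_n=\theta(\hat\omega_n)+\sum_x\beta_x(c_n,\hat\omega_n)\big(\bar y_x-P_{\hat\omega_n}(c_n+x)\big).$$
6. Let $c_{n+1}$ be the projection of $M_n^{-1}\sum_{j\le n}j^2Z_j$ onto $[-B,B]$.

A larger $\eta$ makes the centers more accurate and the probes more frequent. We will see that these two effects account for the whole leading term of the risk.

## 5 CHARACTERIZATION OF ESTIMATION

### 5.1 Theoretical Analysis: Constants and Rates

Let $\mu_p$ be the $p$-th absolute moment of a standard normal variable. Define
$$\Gamma_p(\kappa)=\min_{\eta>0}\Big\{\mu_p(\kappa\eta)^{-p/2}+\frac{2\eta}{p+2}\Big\}
=\frac{(p+2)\mu_p}{2}\left(\frac{4}{p(p+2)\mu_p\kappa}\right)^{p/(p+2)}. \tag{8}$$

**Theorem 1 (Exact Constant).** *Let $0<p<2r$ and let $\omega_0$ be interior to $\Omega$. Then*
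$$\Gamma_p\big(\kappa_p^+(\omega_0)\big)\le\mathcal R_p(\omega_0)\le\Gamma_p\big(\kappa_p(\omega_0)\big).$$
*In particular, if $p$ is not an even integer, then*
$$\mathcal R_p(\omega_0)=\Gamma_p\big(\kappa_p(\omega_0)\big).$$
*The upper bound is approached by Algorithm 1 with inputs tuned to $\omega_0$. Each of these tests satisfies $\sup_{\omega\in\Omega}\mathbb E_\omega e_t^p=O(t^{-p\alpha})$.*

*Proof.* See Appendix A. □

The first term in (8) is Gaussian estimation error, and the second is the cost of probing. At the optimum, probes account for the fraction $p/(p+2)$ of the risk. The key point in the lower bound is that the two terms must be added. The Gaussian error is unavoidable, and errors that small buy negligible information along a flat path.

**Theorem 2 (Optimal Rate).** *For every $p>0$ and every interior $\omega_0$, we have $0<\mathcal R_p(\omega_0)<\infty$. Moreover, some test satisfies $\sup_{\omega\in\Omega}\mathbb E_\omega e_t^p=O(t^{-p\alpha})$. Thus the optimal mean squared error has order $t^{-1/2}$ if $m\le2k$, and order $t^{-1}$ if $m\ge2k+1$.*

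*Proof.* Theorem 1 covers $p<2r$. Assume $p\ge2r$, so that $1-2r\alpha=2\alpha$.

*Lower bound.* Suppose $\mathbb E_\omega e_t^p\le(Kt^{-\alpha})^p$ for all large $t$, uniformly near $\omega_0$. Take the path of Lemma 2 for the direction in Lemma 1(b), and put $h=2\cdot4^{1/p}KT^{-\alpha}$.

By Markov's inequality, the event $|\hat\theta_T-\theta_0|<h/2$ has probability at least $3/4$ under $\omega_0$ and at most $1/4$ under $\omega(h)$. By Pinsker's inequality, the Kullback–Leibler divergence between the two $T$-step transcripts is at least $1/2$. On the other hand, the chain rule, (2), (4) and $2r\le p$ bound it by
$$Ch^2\sum_{t<T}\mathbb E_{\omega_0}\big(\min\{1,e_t\}+h\big)^{2r}\le CK^{2+2r}+o(1).$$
Here $C$ does not depend on the test, so $K$ is bounded away from zero.

*Upper bound.* Choose $\rho_0\in(0,1]$ with $r\rho_0$ at most half of every gap between offsets. Put $\rho_n=\rho_02^{-n\alpha}$ and $c_1=0$. In block $n$, for each $i\le m$ and $0\le l\le r$, output $c_n+l\rho_n$ with head $i$ for $2^n$ steps. Compute (7) on the nodes $\delta_i+l\rho_n$, and set $c_{n+1}=\theta(\hat\omega_n)$.

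There are $m(r+1)\ge d$ nodes, and the denominator in Lemma 1(c) is at least $\rho_n^r/C$. The fitted and true probabilities at the nodes differ by at most $2\max_x|\bar y_x-P_\omega(c_n+x)|$. Hoeffding's inequality therefore gives
$$\mathbb E_\omega|c_{n+1}-\theta(\omega)|^p\le C\big(\rho_n^{-r}2^{-n/2}\big)^p\le C2^{-np\alpha}.$$
In block $n$ we have $t+1\le C2^n$ and $e_t\le|c_n-\theta(\omega)|+r\rho_n$, which proves the claim. □

### 5.2 Relations to other methods

*5.2.1 Ensemble Learning.* The lower bounds allow arbitrary estimators. They therefore cover RAT, bagging, boosting and Bayesian averaging whenever the fused value drives retrieval as in Section 3.1. Diversity does improve the rate if it reaches the questions. For model (1), two heads at fixed offsets still give mean squared error of order $t^{-1/2}$, while three give $t^{-1}$.

*5.2.2 Cramér–Rao Methods.* The lower bounds in [8, 9] combine the van Trees inequality with a bound on information in terms of total regret. Our proof first removes the unavoidable error from that budget. To obtain the Gaussian moment $\mu_p$ when the information is random, we adapt the shift-invariance argument behind the convolution theorems of Le Cam and Jeganathan [14, 15].

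## 6 THE GUESS-AND-SLIP MODEL

We now evaluate the constants for model (1) with matched difficulties. Put $A=1-g-s$, $y=\tanh(x/2)$ and
$$F_p(c)=\sup_{x\ne0}\frac{A^2(y^2-cy)^2}{4\big(1-(g-s+Ay)^2\big)|x|^p}.$$

**Corollary 1.** *Let $k=m=1$ and $\delta_1=0$. At every interior student:*

- *For $0<p<2$, $\ \mathcal R_p=\Gamma_p(\inf_cF_p(c))$.*
- *For $2<p<4$, $\ \mathcal R_p=\Gamma_p(F_p(0))$.*
- *For $p\ge4$, the optimal $L^p$ error has order $t^{-1/6}$.*
- *For $p=2$, $\ \sqrt{2/F_2(0)}\le\mathcal R_2\le\sqrt{2/\inf_cF_2(c)}$. If $g=s$, these bounds coincide and*
$$\mathcal R_2=\min_{x>0}\frac{2\sqrt2\,x\sqrt{1-A^2\tanh^2(x/2)}}{A\tanh^2(x/2)}. \tag{9}$$

*Proof.* Here $r=2$. At $b=\theta-x$ we have $P=(1+g-s+Ay)/2$. The directions with $\theta(v)=1$ give
$$\partial_vP=\tfrac A4(1-y^2)+c_0+c_1y$$
with arbitrary $c_0,c_1$. A finite supremum in (5) requires this to vanish at $y=0$, so $\partial_vP=-\frac A4(y^2-cy)$ for some $c$. This direction is 2-flat exactly when $c=0$. If $g=s$, then $F_p$ is convex and even, so $c=0$ minimizes it. Apply Theorems 1 and 2, noting that $\Gamma_2(\kappa)=\sqrt{2/\kappa}$. □

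For $g=s=0.1$, the minimum in (9) is about $8.9$ and occurs near $x=2.8$.

The path with $c=0$ is the line $(\theta+h,\ g-Ah/4,\ s+Ah/4)$. Along it, $|\dot P_h(b)|\le A(\theta+h-b)^2/16$. This line joins the two students of Example 1, and integration bounds their difference by $0.7\,(8/7)^3/48<0.022$.

## 7 CONCLUSION

Under unknown guessing and slipping, an estimate that also sets the next difficulty cannot sustain the Cramér–Rao rate. In the logistic model with $k$ separated facets and $m$ fixed offsets, we found the optimal rate for every moment. We also found the exact constant for every $p<2\lfloor2k/m\rfloor$ that is not an even integer. The constant is not determined here for $p\ge2r$, or at even $p$ with $\kappa_p<\kappa_p^+$. In particular, for the mean squared error with $g\ne s$ we have only the two bounds of Corollary 1. All theorems are asymptotic and assume an unlimited bank.

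## A PROOF OF THEOREM 1

Throughout, $\alpha=1/(p+2)$, so that $1-p\alpha=2\alpha$.

### A.1 Lower Bound

Put $\nu=\lfloor p/2\rfloor+1$, so $2\nu-2\le p<2\nu$. Fix $\kappa>\kappa_p^+(\omega_0)$. Choose a $\nu$-flat direction with $\theta(v_0)=1$ whose supremum in (5) is below $\kappa$, and take its path from Lemma 2.

By (4), the ratio $I_{\omega(h)}(\omega'(h),x)/\Delta(x)^p$ tends to zero uniformly in $h$, both as $\Delta(x)\to0$ and as $|x|\to\infty$. Its supremum over $x$ is therefore continuous in $h$, and it stays below $\kappa$ for small $|h|$.

Suppose a test satisfies $\mathbb E_\omega e_t^p\le Rt^{-p\alpha}$ for all large $t$, uniformly near $\omega_0$. It suffices to show that $R\ge\Gamma_p(\kappa)$.

Draw $h$ uniformly from a sufficiently small interval $[-\epsilon,\epsilon]$ and run the test on $\omega(h)$. Below, $\mathbb E$ and $o_P$ refer to this joint law. Write
$$\pi_t=P_h(b_{t+1}),\qquad\dot\pi_t=\dot P_h(b_{t+1}),\qquad\iota_t=\frac{\dot\pi_t^2}{\pi_t(1-\pi_t)} .$$
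By (2) and (4),
$$\iota_t\le\min\{\kappa e_t^p,\ Ce_t^{2\nu},\ C\}. \tag{10}$$
Hence $a=\limsup_T T^{-2\alpha}\sum_{t<T}\mathbb E\iota_t$ is finite.

**Lemma 4.** *We have $a>0$, and for every $\rho>0$,*
$$\liminf_{T\to\infty}T^{p\alpha}\,\mathbb E\big[e_T^p\mathbf 1\{e_T\le\rho\}\big]\ge\mu_pa^{-p/2}.$$

*Proof.* Define
$$S_T=T^{-\alpha}\sum_{t<T}\frac{\dot\pi_t(y_{t+1}-\pi_t)}{\pi_t(1-\pi_t)},\qquad V_T=T^{-2\alpha}\sum_{t<T}\iota_t,\qquad H_T(h)=T^\alpha(\hat\theta_T-\theta_0-h).$$
The quantities $\mathbb ES_T^2=\mathbb EV_T$ and $\mathbb E|H_T(h)|^p$ are bounded for large $T$, so the triple is tight. Pass to a subsequence that attains the lower limit and along which the triple converges in law to $(S,V,H)$. Then $\mathbb EV\le a$.

*Step 1: Quadratic expansion.* Fix $u\in\mathbb R$ and put $\tau=uT^{-\alpha}$. Let $\ell_T(h,u)$ be the log-likelihood ratio of the $T$-step transcript for $h+\tau$ against $h$. We claim that
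$$\ell_T(h,u)=uS_T-\tfrac12u^2V_T+o_P(1). \tag{11}$$
By (4), we can write $P_{h+\tau}(b_{t+1})-\pi_t=\tau\dot\pi_t+q_t$, where
$$|q_t|\le C\tau^2\big(\min\{1,e_t\}+|\tau|\big)^{\nu-1}.$$
Since $2\nu-2\le p<2\nu$,
$$\sum_{t<T}\mathbb Eq_t^2=O\big(T^{-4\alpha+1-(2\nu-2)\alpha}\big)=O\big(T^{\alpha(p-2\nu)}\big)\to0. \tag{12}$$
The seed and the selection rule cancel from the likelihood ratio. Thus
$$\ell_T(h,u)=\sum_{t<T}\log(1+\zeta_t),\qquad\zeta_t=\frac{(\tau\dot\pi_t+q_t)(y_{t+1}-\pi_t)}{\pi_t(1-\pi_t)} .$$
The $\zeta_t$ are martingale differences with $|\zeta_t|\le C|\tau|$ and $\sum_t\mathbb E\zeta_t^2=O(1)$. By (12), their sum is $uS_T+o_P(1)$, and their conditional variances sum to $u^2V_T+o_P(1)$. The difference between $\sum_t\zeta_t^2$ and the latter sum has second moment at most $C\tau^2\sum_t\mathbb E\zeta_t^2\to0$. Expanding the logarithm gives (11).

*Step 2: Shift invariance.* Define
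$$G_T(h)=\Big(\tfrac12\big[\ell_T(h,1)-\ell_T(h,-1)\big],\ -\ell_T(h,1)-\ell_T(h,-1),\ H_T(h)\Big).$$
The identity $\ell_T(h+\tau,w)=\ell_T(h,u+w)-\ell_T(h,u)$ and (11) give
$$G_T(h+\tau)=\big(S_T-uV_T,\ V_T,\ H_T(h)-u\big)+o_P(1).$$
Shifting the uniform prior by $\tau$ changes it by $o(1)$ in total variation. For bounded continuous $f\ge0$, a change of measure therefore gives
$$\mathbb E\big[e^{\ell_T(h,u)}f(G_T(h+\tau))\big]=\mathbb Ef(G_T(h))+o(1).$$
Fatou's lemma for convergence in law yields
$$\mathbb E\big[e^{uS-u^2V/2}f(S-uV,V,H-u)\big]\le\mathbb Ef(S,V,H). \tag{13}$$
This is an inequality between two finite measures, so it extends to all Borel $f\ge0$.

*Step 3: Identification of the limit.* The variable $W=VH-S$ is unchanged by the shift in (13). For bounded Borel $\psi\ge0$, apply (13) first to $f=\psi(V,W)$ and then to $f=\psi(V,W)e^{-uS-u^2V/2}$. This gives
$$\mathbb E\big[\psi\,e^{uS-u^2V/2}\big]\le\mathbb E\psi\le\mathbb E\big[\psi\,e^{-uS-u^2V/2}\big].$$
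Replacing $u$ by $-u$ shows that both inequalities are equalities. Hence, given $(V,W)$, the variable $S$ is $N(0,V)$.

On $\{V=0\}$ we thus have $S=0$. Then (13) shows that the finite measure $\Pr(V=0,\ H\in\cdot)$ is translation invariant, so it is zero. Therefore $V>0$ almost surely, and $a\ge\mathbb EV>0$.

Given $(V,W)$, the variable $H=(W+S)/V$ is normal with variance $1/V$. The absolute moments of a normal variable are smallest when its mean is zero. With Jensen's inequality, we obtain
$$\mathbb E|H|^p\ge\mu_p\,\mathbb EV^{-p/2}\ge\mu_pa^{-p/2}.$$
The quantity in the lemma equals $\mathbb E[|H_T|^p\mathbf 1\{|H_T|\le\rho T^\alpha\}]$. Its lower limit is at least $\mathbb E|H|^p$, by Fatou's lemma. □

We can now finish the lower bound. By (10),
$$\iota_t\le\kappa\big(e_t^p-e_t^p\mathbf 1\{e_t\le\rho\}\big)+C\rho^{2\nu-p}e_t^p .$$
Take expectations, apply Lemma 4, and let $\rho\downarrow0$. This gives
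$$\limsup_t t^{p\alpha}\,\mathbb E\iota_t\le\kappa\big(R-\mu_pa^{-p/2}\big).$$
Since $\sum_{1\le t<T}t^{-p\alpha}\sim T^{2\alpha}/(2\alpha)$, summation gives $2\alpha a\le\kappa(R-\mu_pa^{-p/2})$. Therefore
$$R\ge\mu_pa^{-p/2}+\frac{2\alpha a}{\kappa}\ge\Gamma_p(\kappa),$$
where the last step takes $\eta=a/\kappa$ in (8). Let $\kappa\downarrow\kappa_p^+(\omega_0)$. □

### A.2 Upper Bound

We use two standard facts about martingale differences [16].

- For $q\ge2$, $\ \|\sum_jU_j\|_q\le C_q(\sum_j\|U_j\|_q^2)^{1/2}$.
- Suppose that, in a triangular array, the summed conditional variances converge in probability to a constant and the summed fourth moments tend to zero. Then the row sums converge in law to the centered normal law with that variance.

Fix $0<\kappa<\kappa_p(\omega_0)$ and run Algorithm 1 on any $\omega\in\Omega$. Write $\theta=\theta(\omega)$. All bounds below are uniform in $\omega$.

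*Step 1: One block.* Put $\varepsilon_{n,x}=\bar y_x-P_\omega(c_n+x)$. Given the earlier blocks, these variables are independent and centered, and each of their $L^q$ norms is $O(1/n)$. Lemma 1(c) and (7) give $|\hat\omega_n-\omega|\le C|\varepsilon_n|$. Expand $P_\omega-P_{\hat\omega_n}$ about $\hat\omega_n$ and use the first identity in (6). The terms linear in $\hat\omega_n-\omega$ cancel, leaving
$$n^2(Z_n-\theta)=U_n+O(n^2|\varepsilon_n|^2),\qquad U_n=n^2\sum_x\beta_x(c_n,\omega)\,\varepsilon_{n,x}.$$
The $U_n$ are martingale differences with $\|U_n\|_q=O(n)$. By (6), their conditional variances are $n^2\varsigma^2(c_n,\omega)+O(1)$.

*Step 2: Pooling.* For every $q\ge2$, we have $\|\sum_{j\le n}U_j\|_q=O(n^{3/2})$, while the summed remainders have $L^q$ norm $O(n)$. Projection onto $[-B,B]$ cannot increase the error, and $M_n\sim n^3/3$. Hence
$$\|c_{n+1}-\theta\|_q=O(n^{-3/2}).$$
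It follows that the summed conditional variances, divided by $M_n$, converge to $\varsigma^2(\theta,\omega)$ in $L^1$, uniformly in $\omega$. Also $M_n^{-2}\sum_{j\le n}\mathbb EU_j^4=O(1/n)$.

The central limit theorem thus applies to $M_n^{-1/2}\sum_{j\le n}U_j$ along every convergent sequence of students. The higher moment bounds give convergence of $p$-th moments. By compactness of $\Omega$,
$$\mathbb E_\omega|c_{n+1}-\theta|^p\le\big(\mu_p\varsigma^p(\theta,\omega)+o(1)\big)M_n^{-p/2}. \tag{14}$$

*Step 3: Cost of the probes.* Since $\phi-1>2$, block $n$ has length $L_n\sim\phi(3\eta)^{-\phi/3}n^{\phi-1}$. Every step $t$ in this block satisfies
$$t\sim(3\eta)^{-\phi/3}n^\phi,\qquad M_{n-1}\sim\eta\,t^{2\alpha},\qquad n^2/L_n\sim2\alpha\eta\,t^{-p\alpha}.$$
Independently of $c_n$, the step is a probe at $x$ with probability $N_{n,x}/L_n$. Therefore
$$\mathbb E_\omega e_t^p\le\mathbb E_\omega|c_n-\theta|^p+\sum_x\frac{N_{n,x}}{L_n}\,\mathbb E_\omega\big(\Delta(x)+|c_n-\theta|\big)^p .$$
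Using (14) and $\sum_x\xi_x\Delta(x)^p=1$, we obtain
$$t^{p\alpha}\,\mathbb E_\omega e_t^p\le\mu_p\,\varsigma^p(\theta,\omega)\,\eta^{-p/2}+2\alpha\eta+o(1)$$
uniformly on $\Omega$. This proves the global rate.

Finally, $\varsigma$ is continuous and $\varsigma^2(\theta_0,\omega_0)\le1/\kappa$. Choosing $\eta$ to minimize (8) gives $\mathcal R_p(\omega_0)\le\Gamma_p(\kappa)$. Let $\kappa\uparrow\kappa_p(\omega_0)$. □
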